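# Optimal Binary Labelings for Capacity-Achieving Constellations at Rates up to One Bit per Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymptotically optimal binary labelings for bit-interleaved coded modulation (BICM) are found for every sequence of input alphabets that achieves the capacity of the additive white Gaussian noise (AWGN) channel, with equally likely symbols, at a rate $R\le 1$ bit per real dimension. At every signal-to-noise ratio (SNR) $s$ below the threshold of the alphabets, the largest BICM capacity per dimension converges to $R$ times the information that the channel carries about the sign of a Gaussian input. The smallest bit error rate (BER) converges to $\pi^{-1}\arctan(s^{-1/2})$. One sequence of labelings is optimal at all SNRs below and above the threshold. Up to a vanishing fraction of the bits, it consists of the signs of the symbols in a suitable orthonormal basis. This determines how gracefully a capacity-achieving code of such a rate can degrade: at rate $1/2$, the least BER over all encoders jumps from $0$ to $1/4$. The best first-order coefficient at low SNR tends to $2R/\pi$ times that of the Shannon limit. For $R>1$ the converse remains valid and first-order optimality is shown to be impossible, but the exact optimum is left open.

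## I. Introduction

BICM [1], [2] connects a binary code to an input alphabet through a binary labeling, and its receiver treats the label bits separately. The resulting rate, the BICM capacity, depends on the labeling. Caire *et al.* [2] conjectured that Gray labelings maximize it. At low SNR this fails [3], [4], and Agrell and Alvarado [5], [6] proved that a constellation is first-order optimal (FOO), meaning that it reaches $-1.59$ dB, exactly when it is a linear projection of a hypercube. At high SNR, Gray codes are asymptotically optimal for one-dimensional alphabets [7]. Between these extremes, optimal labelings are known mainly from computer searches over small alphabets. The answer changes with the SNR already for eight points on a line, and the problem at arbitrary rates was left open in [5].

We consider this problem for the alphabets that are best before labeling, namely those that approach the AWGN capacity as their dimension $N$ grows. Such an alphabet is a good codebook, and a labeling is an encoder for it. The question is therefore also how much of the message survives when the SNR falls below the threshold of the code. Roozbehani and Polyanskiy [8] formalized this *graceful degradation* problem as a two-point fundamental limit and bounded it for the erasure channel. General converses follow from reductions to broadcasting [9], [10], but a gap to achievability remains in most cases [8]. To our knowledge, the limit was not known for the AWGN channel at any positive rate.

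In this paper, we determine it for all rates $R\le1$ bit per dimension. For any capacity-achieving alphabets and any SNR $s$ below their threshold,

$$
\max_{\mathbb L}\frac{\mathsf I^{\rm BI}(s)}{N}\to R\,J(s),\qquad 
\min_{\mathbb L}\mathsf{BER}(s)\to\frac1\pi\arctan\frac1{\sqrt s}, \tag{1}
$$

where $\mathbb L$ ranges over all labelings and $J(s)$ is the mutual information between the sign of a Gaussian input and the channel output. The symbol-level mutual information and estimation error of good codes are known to match those of a Gaussian input below the threshold [11], [12]. Those quantities do not involve the labeling.

The closest earlier result is Borell's theorem [13], in the form given by Kindler, O'Donnell, and Witmer [14]: among bits of a given mean computed from a Gaussian vector, a halfspace is the most informative about a noisy copy. It cannot be applied to the bits of a codebook. The output of a good code is only within divergence $o(N)$ of a Gaussian, and this allows any single bit to be protected almost perfectly. We prove that Borell's bound nevertheless holds on average over the bits. We then prove that every good codebook of rate $R\le1$, however structured, has a labeling that meets it.

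The converse builds on Eldan's martingale proof of Borell's theorem [15], and on the use of weak side information to reduce posterior correlations [16], [17]. The construction uses an interpolation between observation models, in the spirit of [18], [19].

## II. Preliminaries

### A. Notation Convention

Vectors are columns. The Euclidean and Frobenius norms are written $\|\cdot\|$, and the operator norm $\|\cdot\|_{\rm op}$. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$, and $\Psi\triangleq2\Phi-1$. The letter $Z$ denotes standard Gaussian noise, and $\operatorname{sgn}0=1$. Entropy $H$, mutual information $I$, divergence $D$, and the binary entropy function $h$ are in nats. The rates $R$, $J$, and $\mathsf I^{\rm BI}$ are in bits.

### B. Constellations and System Model

An *input alphabet* is a set of $M=2^m$ points in $\mathbb R^N$. The symbol $X$ is uniform on it, and $\mathbb E\|X\|^2=N$. A *labeling* $\mathbb L$ is a bijection from the alphabet to $\{\pm1\}^m$, so the label bits $B_1,\dots,B_m$ of $X$ are independent and uniform. A labeled alphabet is a *constellation*. The channel is

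$$
Y=\sqrt s\,X+Z, \tag{2}
$$

where $s$ is the SNR per dimension. In the notation of [5], $s=2\,\mathsf{SNR}/N$.

The BICM capacity and the BER of optimal bit decisions are

$$
\mathsf I^{\rm BI}(s)\triangleq\log_2{\rm e}\sum_{k=1}^m I(B_k;Y)=\sum_{k=1}^m\mathbb E\,\phi_{\rm I}(\mathbb E[B_k|Y]),\qquad
\mathsf{BER}(s)=\frac12-\frac1{2m}\sum_{k=1}^m\mathbb E\big|\mathbb E[B_k|Y]\big|, \tag{3}
$$

where $\phi_{\rm I}(x)=1-h(\frac{1+x}2)\log_2{\rm e}$. Both are governed by convex functions of the soft bits $\mathbb E[B_k|Y]$.

For a scalar input $G\sim\mathcal N(0,1)$, the soft bit of $\operatorname{sgn}G$ given the output $y$ is $\Psi(y\sqrt{s/(1+s)})$. It is distributed as $\Psi(\sqrt sZ)$. The mutual information and error probability of this bit are

$$
J(s)\triangleq\mathbb E\,\phi_{\rm I}(\Psi(\sqrt sZ)),\qquad 
p(s)\triangleq\frac12-\frac12\mathbb E|\Psi(\sqrt sZ)|=\frac1\pi\arctan\frac1{\sqrt s}. \tag{4}
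$$

### C. Known Results

*Filtering* [20, Chs. 7–8], [21]. Let a bounded random vector $T$, a bounded random variable $f$, and a $\sigma$-field $\mathcal F_0$ be jointly independent of a Brownian motion $W$. Put $Y_t=tT+W_t$, and let $\mathcal F_t$ be generated by $\mathcal F_0$ and $(Y_u)_{u\le t}$. This amounts to observing $T$ at SNR $t$ with side information $\mathcal F_0$. The process $\tilde W_t=Y_t-\int_0^t\mathbb E[T|\mathcal F_u]\,du$ is an $\mathcal F_t$-Brownian motion, and

$$
d\,\mathbb E[f|\mathcal F_t]=\operatorname{cov}(f,T|\mathcal F_t)\,d\tilde W_t. \tag{5}
$$

With $K_t=\operatorname{cov}(T|\mathcal F_t)$,

$$
\frac d{dt}I(T;Y_t|\mathcal F_0)=\frac12\mathbb E\operatorname{tr}K_t,\qquad \frac d{dt}\mathbb E\operatorname{tr}K_t=-\mathbb E\|K_t\|^2. \tag{6}
$$

*Talagrand's inequality* [22]. Any random vector $Y$ can be coupled with $G\sim\mathcal N(0,v\mathbb I)$ so that $\mathbb E\|Y-G\|^2\le2vD(P_Y\|P_G)$.

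*Marton's inequality* [23]. Any random $S\in\{\pm1\}^n$ can be coupled with a uniform vector so that their expected Hamming distance is at most $\sqrt{n(n\ln2-H(S))/2}$.

We also use three forms of the Cauchy–Schwarz inequality. If $A=\mathbb E[ST^{\rm T}]$, $\Sigma_S=\mathbb E[SS^{\rm T}]$, and $\Sigma_T=\mathbb E[TT^{\rm T}]$, then

$$
\|A\|_{\rm op}^2\le\|\Sigma_S\|_{\rm op}\|\Sigma_T\|_{\rm op},\qquad
\|A\|^2\le\|\Sigma_T\|_{\rm op}\operatorname{tr}\Sigma_S,\qquad
\|A\|^2\le\|\Sigma_S\|\,\|\Sigma_T\|. \tag{7}
$$

The last follows from $\|A\|^2=\mathbb E[\langle S,S'\rangle\langle T,T'\rangle]$, where $(S',T')$ is an independent copy of $(S,T)$.

### D. Capacity-Achieving Alphabets

The gap of an alphabet to the AWGN capacity is

$$
\Delta(s)\triangleq\frac N2\ln(1+s)-I(X;Y)=D\big(P_Y\,\|\,\mathcal N(0,(1+s)\mathbb I)\big).
$$

A sequence of alphabets with $N\to\infty$ is *capacity-achieving with threshold* $s_0>0$ if

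$$
\frac mN\to R\triangleq\frac12\log_2(1+s_0)\qquad\text{and}\qquad\Delta(s_0)=o(N).
$$

By Fano's inequality, this includes every sequence of codes of limiting rate $R$ whose block or bit error probability at $s_0$ vanishes. The condition $R\le1$ means $s_0\le3$.

**Lemma 1.** The function $\Delta$ is nondecreasing. If $\Delta(s_0)=o(N)$, then $\|X\|^2/N\to1$ in probability.

*Proof:* The linear estimator $\sqrt s\,Y/(1+s)$ of $X$ has mean square error $N/(1+s)$, so $\Delta'\ge0$ by (6). An event of Gaussian probability at most ${\rm e}^{-cN}$ has probability at most $(\Delta(s_0)+\ln2)/(cN)$ under $P_Y$. Hence $\|Y\|^2/N\to1+s_0$ in probability. Expanding $\|Y\|^2$ by (2) gives the second claim. ∎

## III. An Upper Bound for Arbitrary Labelings

The first theorem states that, close to capacity, no large set of label bits is better on average than the sign of a Gaussian input.

**Theorem 1 (Converse).** Let $0<s<s_0$, let $\phi$ be continuous and convex on $[-1,1]$, and let $\zeta>0$. There is a $\delta>0$, depending only on $s,s_0,\phi,\zeta$, with the following property. For every constellation, of any size and dimension, and any $n$ of its label bits $B_1,\dots,B_n$, the condition $\Delta(s_0)\le\delta n$ implies that, at SNR $s$,

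$$
\frac1n\sum_{k=1}^n\mathbb E\,\phi(\mathbb E[B_k|Y])\le\mathbb E\,\phi(\Psi(\sqrt sZ))+\zeta. \tag{8}
$$

*Proof:* See Appendix A. ∎

The proof follows the soft bits as martingales in the SNR, and shows that they move no faster than the soft bit of a Gaussian sign. This is false without preparation. If all bits are multiplied by one common bit, they all move abruptly when that bit is learned. Weak side information about the label removes such collective effects.

## IV. Optimal Labelings

### A. Sign Labelings

Theorem 1 suggests labeling each symbol by the signs of its coordinates. This is possible only if the sign patterns nearly fill the hypercube. The next theorem shows that they do after a random rotation, whatever the structure of the alphabet.

**Theorem 2 (Entropy of the signs).** Let $0<s_0\le3$ and $R=\frac12\log_2(1+s_0)$, and consider alphabets with $\Delta(s_0)=o(N)$. Let $U=OX$, where $O$ is a uniformly distributed orthogonal matrix independent of $X$. If $n\le N$ and $n/N\to R$, then

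$$
H(\operatorname{sgn}U_1,\dots,\operatorname{sgn}U_n\,|\,O)=n\ln2-o(N).
$$

*Proof:* See Appendix B. ∎

**Theorem 3 (Sign labelings).** Consider capacity-achieving alphabets with any threshold, and let $n=\min\{m,N\}$. There are deterministic orthogonal matrices $O$ and labelings such that, with $U=OX$, the average of the distributions of $U_1,\dots,U_n$ converges weakly to $\mathcal N(0,1)$ and

$$
\sum_{k=1}^n\Pr\{B_k\ne\operatorname{sgn}U_k\}=o(N). \tag{9}
$$

For these labelings, every $s>0$, and every continuous convex $\phi$,

$$
\liminf_{N\to\infty}\frac1n\sum_{k=1}^n\mathbb E\,\phi(\mathbb E[B_k|Y])\ge\mathbb E\,\phi(\Psi(\sqrt sZ)). \tag{10}
$$

*Proof:* By Lemma 1, Theorem 2 applies with $\min\{s_0,3\}$ in place of $s_0$. For random $O$, the vector $U$ is distributed as $\|X\|Z/\|Z\|$. By Lemma 1, the empirical distribution of $U_1,\dots,U_n$ therefore tends to $\mathcal N(0,1)$ in expected bounded-Lipschitz distance. This distance and the entropy deficit of the signs per dimension are nonnegative, and their means vanish. We can thus fix matrices $O$ for which both vanish.

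Use Marton's inequality to couple the $n$ signs with $n$ uniform bits at expected distance $o(N)$, and append $m-n$ independent uniform bits. This couples the uniform distribution on the alphabet with the uniform distribution on $\{\pm1\}^m$. By Birkhoff's theorem, the coupling is a mixture of bijections. One of them satisfies (9).

For (10), we may assume that $\phi$ is a convex polynomial, by Bernstein approximation. Put $\psi_k=\Psi((OY)_k\sqrt{s/(1+s)})$. The tangent to $\phi$ at $\psi_k$ gives

$$
\mathbb E\,\phi(\mathbb E[B_k|Y])\ge\mathbb E\big[\phi(\psi_k)+\phi'(\psi_k)(B_k-\psi_k)\big].
$$

Average over $k\le n$. At a cost of $o(1)$, we can replace $B_k$ by $\operatorname{sgn}U_k$ and then $U_k$ by a standard Gaussian variable. After this replacement, $\psi_k$ is the conditional mean of the sign, so the second term vanishes. ∎

### B. The Optimal BICM Capacity and BER

**Theorem 4 (Optimal labeling).** Consider any capacity-achieving alphabets with threshold $s_0$ and rate $R\le1$. As $N\to\infty$,

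$$
\max_{\mathbb L}\frac{\mathsf I^{\rm BI}(s)}N\to\begin{cases}R\,J(s),&0<s<s_0\\ R,&s>s_0\end{cases}
\qquad\qquad
\min_{\mathbb L}\mathsf{BER}(s)\to\begin{cases}p(s),&0<s<s_0\\0,&s>s_0.\end{cases}
$$

The sign labelings of Theorem 3, which do not depend on $s$, attain all these limits.

*Proof:* Since $R\le1$, we have $m-n=o(N)$. For $s<s_0$, apply Theorem 1 to all $m$ bits and (10) to the sign labelings, first with $\phi=\phi_{\rm I}$ and then with $\phi(x)=|x|$.

For $s>s_0$, let $\hat U=\mathbb E[U|Y]$. The mutual information is at most $m\ln2$ at $s$ and equals $m\ln2-o(N)$ at $s_0$. By (6), $(s-s_0)\,\mathbb E\|U-\hat U\|^2=o(N)$. For every $\theta>0$,

$$
\sum_{k\le n}\Pr\{\operatorname{sgn}\hat U_k\ne\operatorname{sgn}U_k\}\le\sum_{k\le n}\Pr\{|U_k|\le\theta\}+\frac{\mathbb E\|U-\hat U\|^2}{\theta^2}=n\Psi(\theta)+o(N).
$$

Together with (9), this gives $\mathsf{BER}(s)\to0$. Fano's inequality then gives $\mathsf I^{\rm BI}(s)/m\to1$. ∎

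For $R>1$ and $s<s_0$, Theorem 1 still gives $\limsup\mathsf I^{\rm BI}(s)/N\le RJ(s)$ and $\liminf\mathsf{BER}(s)\ge p(s)$. Theorem 3 shows that $N$ of the $m$ bits can meet the per-bit bound (8). We do not determine the optimum over all $m$ bits in that case.

## V. Asymptotically Low Rates

### A. The First-Order Coefficient

By [5], the first-order coefficient of the BICM capacity is

$$
\alpha=\frac{\log_2{\rm e}}N\sum_{k=1}^m\|\mathbb E[B_kX]\|^2=\frac{\log_2{\rm e}}N\|A\|^2,\qquad A\triangleq\mathbb E[BX^{\rm T}]. \tag{11}
$$

The corresponding $E_{\rm b}/N_0$ at vanishing rate is $1/\alpha$, and a constellation is FOO if $\alpha=\log_2{\rm e}$. Here $s\to0$ is taken before $N\to\infty$, so Theorem 4 does not apply directly.

**Theorem 5 (Coefficient $\alpha$).** For capacity-achieving alphabets of any rate $R$,

$$
\limsup_{N\to\infty}\max_{\mathbb L}\alpha\le\frac{2R}\pi\log_2{\rm e}.
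$$

If $R\le1$, the coefficients of the sign labelings converge to this value.

*Proof:* Fix $0<s<s_0$ and put $\mu=\mathbb E[B|Y]$. Then $\sqrt sA=\mathbb E[\mu Y^{\rm T}]$ and $\mathbb E[\mu\mu^{\rm T}]\preceq\mathbb I$. By Talagrand's inequality, $Y$ can be coupled with $G\sim\mathcal N(0,(1+s)\mathbb I)$ so that $\mathbb E\|Y-G\|^2=o(N)$. Write $Y=G+(Y-G)$ and use the second inequality in (7) on each term. This gives

$$
\sqrt s\,\|A\|\le\sqrt{(1+s)\,\mathbb E\|\mu\|^2}+o(\sqrt N).
$$

Since $\Psi(z)^2\le2z^2/\pi$, Theorem 1 with $\phi(x)=x^2$ gives $\mathbb E\|\mu\|^2\le2sm/\pi+o(N)$. Hence $\limsup\|A\|^2/m\le2(1+s)/\pi$, and we let $s\to0$.

For the sign labelings, $\|\mathbb E[B_kX]\|\ge\mathbb E[B_kU_k]$. By (9) and the Cauchy–Schwarz inequality, the average of the right-hand side over $k\le n$ equals $\frac1n\sum_k\mathbb E|U_k|-o(1)$. By weak convergence, its lower limit is at least $\sqrt{2/\pi}$. Jensen's inequality completes the proof. ∎

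For large $R$, the bound in Theorem 5 exceeds $\log_2{\rm e}$. First-order optimality is still excluded.

**Theorem 6.** For capacity-achieving alphabets of any rate, $\limsup_{N\to\infty}\max_{\mathbb L}\alpha<\log_2{\rm e}$.

*Proof:* See Appendix C. ∎

### B. A Remark on Two Dimensions

The halfspace description above is specific to high dimensions. For $M$-ary phase shift keying (PSK), it was conjectured in [5] that the folded binary code (FBC) maximizes $\alpha$. The following example, which is independent of our other results, disproves this for every $M=2^m\ge16$.

**Example 1.** Divide the circle into 16 equal arcs, starting at angle $0$. The first four bits of the FBC identify the arc, and the first two identify the quadrant. Replace the third bit by the pattern

$$
(-,+,+,-,\;\;+,+,-,-,\;\;+,-,-,+,\;\;-,-,+,+)
$$

and the fourth bit by the same pattern rotated through $\pi/2$. These two bits distinguish the four arcs of each quadrant, so the result is a labeling.

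The PSK points in an arc sum to the integral of $(\cos\theta,\sin\theta)$ over the arc, divided by $2\sin(\pi/M)$. In units of $4\log_2{\rm e}/(M\sin(\pi/M))^2$, the two new bits therefore contribute $2(1-\sqrt2+2\sin\frac\pi8)^2>0.246$ to $\alpha$. By the formula for the FBC in [5], the replaced bits contributed $\tan^2\frac\pi8+\tan^2\frac\pi{16}<0.212$.

## VI. Numerical Examples

Table I compares Theorem 4 with the rate–distortion bound, which is the solution of $R(1-h(\mathsf{BER})\log_2{\rm e})=\frac12\log_2(1+s)$. That bound vanishes at the threshold, whereas the true limit has a jump. At $R=1/2$, the best BICM capacity drops at the threshold from $0.5$ to $\frac12J(1)=\frac12-\frac14\log_2{\rm e}\approx0.139$ bit per dimension.

**Table I.** The least BER of capacity-achieving constellations.

| $R$ | $s$ | Theorem 4 | Rate–distortion bound |
|---|---|---|---|
| $1/2$ | $s\uparrow s_0=1$ | $1/4$ | $0$ |
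| $1/2$ | $1/3$ | $1/3$ | $0.140$ |
| $1$ | $s\uparrow s_0=3$ | $1/6$ | $0$ |
| $1$ | $1$ | $1/4$ | $0.110$ |

By Theorem 5, the best $E_{\rm b}/N_0$ at vanishing rate tends to $0.37$ dB for $R=1$ and to $3.38$ dB for $R=1/2$.

These limits require a vanishing gap to the unconstrained capacity. A systematic code with antipodal signaling keeps a positive gap per dimension, and its BER is at most $\Phi(-\sqrt s)$, which is below $p(s)$.

## VII. Conclusions

For capacity-achieving alphabets of rate at most one bit per dimension, the asymptotic labeling problem has the same solution for every alphabet and every SNR other than the threshold. The best labels are the signs of rotated coordinates. At every rate, reaching capacity rules out first-order optimality.

The optimum for $R>1$ remains open, as does the tradeoff when a fixed gap to capacity is allowed. Our proofs also give no useful estimate of the speed of convergence in $N$.

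## Appendix A: Proof of Theorem 1

Let $\mathcal I(x)\triangleq\Psi'(\Psi^{-1}(x))$ for $|x|<1$. This function is even, decreasing in $|x|$, and less than $1$.

### A. A Scalar Inequality

**Lemma 2.** For all $\sigma,\theta>0$ there is an $L<\infty$ with the following property. Let $B\in\{\pm1\}$ have mean $\mu\in(-1,1)$, let $\xi$ have mean zero, and let $\eta=\xi+Z/\sqrt\sigma$ with $Z$ independent of $\xi$. If $\kappa>0$ and $G\sim\mathcal N(0,\kappa+1/\sigma)$ is defined on the same space, then

$$
\mathbb E[B\xi]\le\sqrt\kappa\,\mathcal I(\mu)+\theta+L\,\mathbb E|\eta-G|.
$$

*Proof:* Put $T=4/(\pi\theta)$ and

$$
f(x)=\frac2\pi\int_0^T\frac{1-{\rm e}^{\omega^2/(2\sigma)}\cos\omega x}{\omega^2}\,d\omega .
$$

The sine integral is bounded and $({\rm e}^{\omega^2/(2\sigma)}-1)/\omega$ is integrable on $[0,T]$. Hence $L=\sup|f'|$ is finite. Since $|x|=\frac2\pi\int_0^\infty(1-\cos\omega x)\,\omega^{-2}d\omega$,

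$$
|x|-\theta\le\mathbb Ef(x+Z/\sqrt\sigma)\le|x|.
$$

Let $\xi_0\sim\mathcal N(0,\kappa)$. For every real $c$,

$$
\mathbb E[B\xi]\le\mathbb E|\xi-c|+c\mu\le\mathbb Ef(\eta-c)+c\mu+\theta\le\mathbb E|\xi_0-c|+c\mu+\theta+L\,\mathbb E|\eta-G|.
$$

Choose $c$ so that $\mathbb E\operatorname{sgn}(\xi_0-c)=\mu$. Then $\mathbb E|\xi_0-c|+c\mu=\mathbb E[\xi_0\operatorname{sgn}(\xi_0-c)]=\sqrt\kappa\,\mathcal I(\mu)$. ∎

### B. Side Information

Below, $C$ denotes constants that depend only on $s$ and $s_0$. Assume $\delta<1/{\rm e}$, and put

$$
\nu=(\ln(1/\delta))^{-1/2},\qquad\sigma=(s_0-s)/2,\qquad\kappa_t=1/(1+t).
$$

Let $B=(B_1,\dots,B_n)$. We observe $Y_t=tX+W_t$, with side information $V=\epsilon B+\sqrt\epsilon\,Z'$, where $Z'$ is independent standard Gaussian noise. Let $\mathcal F_t$ be the resulting filtration, and define

$$
\mu_t=\mathbb E[B|\mathcal F_t],\quad\Lambda_t=\operatorname{cov}(B|\mathcal F_t),\quad K_t=\operatorname{cov}(X|\mathcal F_t),\quad A_t=\operatorname{cov}(B,X|\mathcal F_t).
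$$

For fixed $t$, apply (6) to $B$ with $\epsilon$ as the time variable. This gives $\int_0^\infty\mathbb E\|\Lambda_t\|^2d\epsilon\le n$. Since $\int_\delta^{\sqrt\delta}d\epsilon/\epsilon=1/(2\nu^2)$, we can fix $\epsilon\in[\delta,\sqrt\delta]$ such that

$$
\int_0^s\mathbb E\|\Lambda_t\|^2dt\le\frac{2s\nu^2n}\epsilon. \tag{12}
$$

Let $g(t)=N\kappa_t-\mathbb E\operatorname{tr}K_t$. It is nonnegative, by comparison with the linear estimator. We have

$$
I(X;Y_{s_0}|V)=I(X;Y_{s_0})-I(V;Y_{s_0}),\qquad I(V;Y_{s_0})\le I(V;B)\le\epsilon n/2.
$$

By (6), it follows that $\int_0^{s_0}g\,dt\le2\Delta(s_0)+\epsilon n\le3\epsilon n$. Also by (6),

$$
\mathbb E\|K_t-\kappa_t\mathbb I\|^2=g'(t)+2\kappa_tg(t)=\kappa_t^2\,\frac d{dt}\big[(1+t)^2g(t)\big].
$$

Thus $(1+t)^2g(t)$ is nondecreasing, and

$$
\int_0^{s+\sigma}\mathbb E\|K_t-\kappa_t\mathbb I\|^2dt\le(1+s+\sigma)^2g(s+\sigma)\le\frac{(1+s_0)^2}\sigma\int_{s+\sigma}^{s_0}g\,dt\le C\epsilon n. \tag{13}
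$$

The product of the bounds (12) and (13) is $C\nu^2n^2$, in which $\epsilon$ has cancelled.

### C. The Speed of the Soft Bits

Fix $t\le s$, and omit this index when convenient. Let $\Pi_X$ be the spectral projection of $K$ for the eigenvalues above $2$. Let $\Pi_B$ be that of $\Lambda$ for the eigenvalues above $\nu/\epsilon$. Put $\tilde A=(\mathbb I-\Pi_B)A(\mathbb I-\Pi_X)$. The three inequalities (7), applied conditionally on $\mathcal F_t$, give

$$
\|\tilde A\|_{\rm op}^2\le\frac{2\nu}\epsilon,\qquad
\|\Pi_BA(\mathbb I-\Pi_X)\|^2\le2\operatorname{tr}(\Pi_B\Lambda)\le\frac{2\epsilon}\nu\|\Lambda\|^2,
$$

$$
\|A\Pi_X\|^2\le\|\Lambda\|\,\|K\Pi_X\|\le2\|\Lambda\|\,\|K-\kappa\mathbb I\|.
$$

Since $\|A-\tilde A\|^2=\|A\Pi_X\|^2+\|\Pi_BA(\mathbb I-\Pi_X)\|^2$, the bounds (12) and (13) and the Cauchy–Schwarz inequality yield

$$
\int_0^s\mathbb E\|A_t-\tilde A_t\|^2dt\le C\nu n. \tag{14}
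$$

Next, put $\xi=X-\mathbb E[X|\mathcal F_t]$ and $\eta=\xi+(W_{t+\sigma}-W_t)/\sigma$. By (5) applied to $X$,

$$
\eta=\frac{Y_{t+\sigma}-Y_t}\sigma-\mathbb E[X|\mathcal F_t]=\frac1\sigma\int_t^{t+\sigma}\big(\mathbb I+(t+\sigma-u)K_u\big)\,d\tilde W_u.
$$

Define $G$ by the same integral with $\kappa_u\mathbb I$ in place of $K_u$. It is independent of $\mathcal F_t$, and direct integration shows that $G\sim\mathcal N(0,(\kappa_t+1/\sigma)\mathbb I)$. By the Itô isometry and (13), $\mathbb E\|\eta-G\|^2\le C\epsilon n$.

Let $a_k$ and $\tilde a_k$ be the rows of $A$ and $\tilde A$, and let $e_k=\mathbb E\big[|\langle\tilde a_k,\eta-G\rangle|\,\big|\,\mathcal F_t\big]$. Then

$$
\sum_k\mathbb Ee_k\le\sqrt{n\,\mathbb E\|\tilde A(\eta-G)\|^2}\le C\sqrt\nu\,n. \tag{15}
$$

Fix $\theta\in(0,1]$. Apply Lemma 2, conditionally on $\mathcal F_t$, to the components of $\xi,\eta,G$ in the direction of $\tilde a_k$. This gives

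$$
\langle a_k,\tilde a_k\rangle\le\|\tilde a_k\|\big(\sqrt\kappa\,\mathcal I(\mu_k)+\theta\big)+Le_k,
$$

which is trivial if $\tilde a_k=0$. Therefore

$$
\|a_k\|^2=2\langle a_k,\tilde a_k\rangle-\|\tilde a_k\|^2+\|a_k-\tilde a_k\|^2\le\kappa\,\mathcal I(\mu_k)^2+3\theta+2Le_k+\|a_k-\tilde a_k\|^2.
$$

With (14) and (15), we conclude that

$$
\frac1n\sum_k\int_0^s\mathbb E\big(\|a_{k,t}\|^2-\kappa_t\,\mathcal I(\mu_{k,t})^2\big)_+dt\le C\big(\theta+L\sqrt\nu+\nu\big). \tag{16}
$$

### D. Comparison with the Sign Bit

By Bernstein approximation, we may assume that $\phi$ is a convex polynomial. Let $\ell=\max_{[-1,1]}|\phi'|$. For $0\le t\le s$, put $r=\sqrt{(1+t)/(1+s)}$ and $\rho=\sqrt{1-r^2}$, and define

$$
u(t,\Psi(z))=w(t,z)\triangleq\mathbb E\,\phi\big(\Psi((z+\rho Z)/r)\big).
$$

Then $u(s,x)=\phi(x)$ and $u(0,0)=\mathbb E\,\phi(\Psi(\sqrt sZ))$.

The variable $(z+\rho Z)/r$ is the value at time $s$ of the diffusion $dz=\frac12\kappa_tz\,dt+\sqrt{\kappa_t}\,dW$ started from $z$ at time $t$. Hence $w_t+\frac12\kappa_t(zw_z+w_{zz})=0$. Since $\Psi''(z)=-z\Psi'(z)$, this becomes

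$$
u_t+\tfrac12\kappa_t\,\mathcal I(x)^2u_{xx}=0. \tag{17}
$$

Differentiating $w$ and using the identity $\varphi(y)\varphi(\frac{z-ry}\rho)=\varphi(z)\varphi(\frac{y-rz}\rho)$, we find

$$
u_x(t,\Psi(z))=\mathbb E\,\phi'\big(\Psi(rz+\rho Z)\big).
$$

Consequently $u_{xx}\ge0$ and $|u_x|\le\ell$.

Fix $\beta\in(0,1)$, and let $C_\beta$ be the maximum of $u_{xx}$ on $[0,s]\times[-\beta,\beta]$. By (5), $d\mu_k=\langle a_k,d\tilde W\rangle$. Itô's formula and (17) give

$$
\mathbb E\,\phi(\beta\mu_{k,s})=\mathbb E\,u(0,\beta\mu_{k,0})+\frac12\int_0^s\mathbb E\Big[u_{xx}(t,\beta\mu_{k,t})\big(\beta^2\|a_{k,t}\|^2-\kappa_t\,\mathcal I(\beta\mu_{k,t})^2\big)\Big]dt.
$$

Here $\mathcal I(\beta x)\ge\mathcal I(x)$, so (16) bounds the integral on average over $k$. Because the bits are independent and uniform, $\mu_{k,0}=\tanh V_k$, and $\mathbb E|\mu_{k,0}|\le\epsilon+\sqrt\epsilon\le2\delta^{1/4}$. By Jensen's inequality, removing the side information cannot increase $\mathbb E\,\phi(\mu_{k,s})$. The left-hand side of (8) is therefore at most

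$$
u(0,0)+\ell\,(1-\beta+2\delta^{1/4})+CC_\beta\big(\theta+L\sqrt\nu+\nu\big).
$$

Choose $\beta$ close to $1$, then $\theta$ small, and finally $\delta$ small. ∎

## Appendix B: Proof of Theorem 2

We begin with an AWGN observation of $U$. Its coordinates are replaced by signs one at a time, while the SNR of the remaining coordinates is lowered. We show that the whole process loses only $o(N)$ nats.

### A. A Scalar Inequality

For $0\le t\le3$ and $\tau\ge0$, let

$$
\gamma(t)=\ln2-\tfrac12\ln(1+t)\ge0,\qquad\Gamma(t,\tau)=\tfrac12\ln(1+t\tau)+\frac{(1+t)\tau}{1+t\tau}\,\gamma(t).
$$

Note that $0\le\Gamma(t,\tau)\le5\tau$.

**Lemma 3.** Let $\tau\in[0,1]$, and let $\mu\sim\mathcal N(0,1-\tau)$ be independent of $Z$. Then $H(\operatorname{sgn}(\mu+\sqrt\tau Z)\,|\,\mu)\ge\Gamma(t,\tau)$ for all $t\in[0,3]$.

*Proof:* We may assume $\tau>0$. Since $\partial_t\Gamma=\tau(1-\tau)\gamma(t)/(1+t\tau)^2\ge0$, we have $\Gamma(t,\tau)\le\Gamma(3,\tau)=\frac12\ln(1+3\tau)$.

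The function $4^y-1-3y^2$ has a positive third derivative, so it has at most three zeros. Two are $0$ and $1$. The third lies in $(1,2)$, because the slope at $1$ is negative and the value at $2$ is positive. The function is therefore positive on $(0,1)$. Taking $y=\sqrt\tau$ gives $\Gamma(t,\tau)\le\sqrt\tau\ln2$.

It now suffices to prove

$$
h(\Phi(x))\ge{\rm e}^{-x^2/2}\ln2, \tag{18}
$$

because the entropy in the lemma is $\mathbb E\,h(\Phi(\mu/\sqrt\tau))$ and $\mathbb E\,{\rm e}^{-\mu^2/(2\tau)}=\sqrt\tau$.

By symmetry, take $q=\Phi(x)\le1/2$. Put $c=\sqrt{2\pi}\ln2$ and $f(q)=h(q)-c\varphi(x)$. Then $f''(q)$ has the sign of $cq(1-q)/\varphi(x)-1$. Differentiation verifies the identity

$$
\Phi(x)\Phi(-x)=\frac1\pi\int_0^1\frac{{\rm e}^{-x^2(1+v^2)/2}}{1+v^2}\,dv.
$$

It shows that $cq(1-q)/\varphi(x)$ increases from $0$ to $\frac\pi2\ln2>1$ as $q$ goes from $0$ to $1/2$. So $f$ is first concave and then convex. Since $f(1/2)=f'(1/2)=0$, it is nonnegative on the convex part. Since $f(0)=0$, it is then nonnegative on the concave part too. This proves (18). ∎

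### B. The Distribution of One Coordinate

Fix $a\in(0,R)$. For $k\le aN$, let $\mathcal G_{k,t}$ be generated by $O$, the signs of $U_1,\dots,U_k$, and $Y_j=\sqrt t\,U_j+Z_j$ for $j>k$. Put $T=(U_{k+1},\dots,U_N)$ and $K_{k,t}=\operatorname{cov}(T|\mathcal G_{k,t})$. Let $Q$ be the conditional distribution of $U_{k+1}$ given all these observations except $Y_{k+1}$. Define

$$
E_{k,t}\triangleq\mathbb E\big[h(Q[0,\infty))-\Gamma(t,\operatorname{var}Q)\big].
$$

Since $\mathbb EU_{k+1}^2=1$, we have $E_{k,t}\ge-5$.

**Lemma 4.** Let $k=k_N\le aN$ and $t=t_N\in[t_{\min},3]$, where $t_{\min}>0$ is fixed. If $\mathbb E\|K_{k,t}\|^2=o(N^2)$, then $\liminf E_{k,t}\ge0$.

*Proof:* We pass to subsequences freely, and assume $t\to t_*$. Write $d=N-k$, $\mathcal G=\mathcal G_{k,t}$, and $K=K_{k,t}$. By Lemma 1 and rotation invariance, $\|T\|^2/d\to1$ in probability. Its mean is $1$, so it also converges in $L^1$. We may therefore assume that $q=\|\mathbb E[T|\mathcal G]\|^2/d$ converges in distribution to some $q_*\in[0,1]$.

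*Step 1: the posterior.* Let $T^1,T^2,\dots$ be conditionally independent samples of $T$ given $\mathcal G$. For $i\ne j$,

$$
\mathbb E\big[(\langle T^i,T^j\rangle-qd)^2\,\big|\,\mathcal G\big]\le\|K\|^2+2qd\,\|K\|.
$$

Hence $\langle T^i,T^j\rangle/d-q\to0$ in probability.

Rotating the last $d$ rows of $O$ together with $(Y_j)_{j>k}$ preserves the model. So the joint distribution of $q$ and the $T^i$ is invariant under a common rotation of the $T^i$. Jointly with $q$, their first coordinates are thus distributed as $\langle T^i,Z\rangle/\|Z\|$, where $Z\in\mathbb R^d$ is independent. They converge in distribution to $\sqrt{q_*}\,\zeta_0+\sqrt{1-q_*}\,\zeta_i$, where the $\zeta_i$ are standard Gaussian and independent of each other and of $q_*$.

Let $Q^+$ be the conditional distribution of $U_{k+1}$ given $\mathcal G$. The random measures $Q^+$ and $Q$ are tight for the weak topology, because their means have second moment $1$. The law of a random probability measure is determined by the joint law of samples from it. Hence $Q^+$ converges in distribution to $\mathcal N(\sqrt{q_*}\,\zeta_0,1-q_*)$.

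*Step 2: removing one observation.* Assume that $(Q,U_{k+1},Y_{k+1})$ converges in distribution to $(Q_*,U_*,Y_*)$. Given $Q_*$, the variable $U_*$ has distribution $Q_*$, and $Y_*=\sqrt{t_*}\,U_*+Z$ with independent noise.

The Bayes update $Q^+(dx)\propto{\rm e}^{-(Y_{k+1}-\sqrt t\,x)^2/2}Q(dx)$ is continuous in $(Q,Y_{k+1},t)$. So the posterior $Q_*^+$ of $U_*$ given $(Q_*,Y_*)$ is distributed as $\mathcal N(\sqrt{q_*}\,\zeta_0,1-q_*)$. Dividing by the likelihood shows that the probability measure $Q_*$ is a point mass or has a log-quadratic density. Thus $Q_*=\mathcal N(\mu,\tau)$ for some random $\mu$ and $\tau\ge0$.

The variance $\tau/(1+t_*\tau)$ of $Q_*^+$ is a one-to-one function of $\tau$. Given this variance, the average of $Q_*^+$ is $\mathcal N(0,1)$. So $U_*$ is standard Gaussian given $\tau$. Comparing characteristic functions, we find that $\tau\le1$ and that $\mu\sim\mathcal N(0,1-\tau)$ given $\tau$.

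*Step 3: the limit.* The variable $U_{k+1}$ tends to $\mathcal N(0,1)$ and has second moment $1$, so its square is uniformly integrable. Therefore $\operatorname{var}Q$ is uniformly integrable and converges to $\tau$, jointly with $Q$. Almost surely $Q_*$ has no atom at $0$, since $\Pr\{U_*=0\}=0$. It follows that

$$
E_{k,t}\to\mathbb E\big[h(Q_*[0,\infty))-\Gamma(t_*,\tau)\big].
$$

This is nonnegative by Lemma 3, applied conditionally on $\tau$. ∎

### C. The Interpolation

Let $F(k,t)=I(X;\mathcal G_{k,t}|O)$ and $n'=\lfloor aN\rfloor$. Fix $r_1\in(a,R)$. For $r\in[r_1,R]$ and $k\le n'$, define $t_k$ by

$$
k\ln2+\frac{N-k}2\ln(1+t_k)=Nr\ln2. \tag{19}
$$

The $t_k$ are nonincreasing and lie in $[t_{\min},s_0]$ for a fixed $t_{\min}>0$. Differentiating (19) shows that $\partial t_k/\partial r>1$ and that, uniformly in $k$ and $r$,

$$
\frac{N-k}2(t_k-t_{k+1})=(1+t_{k+1})\,\gamma(t_{k+1})+O(1/N). \tag{20}
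$$

Consider one step, with $t=t_{k+1}$. By (6), $F(k,\cdot)$ is concave. Its derivative at $t$ is $(N-k)/2$ times the minimum mean square error of $U_{k+1}$, by symmetry. Comparison with the linear estimator gives

$$
F(k,t_k)-F(k,t)\le\frac{N-k}2(t_k-t)\,\mathbb E\,\frac{\operatorname{var}Q}{1+t\operatorname{var}Q}.
$$

The chain rule and the Gaussian upper bound on mutual information give

$$
F(k+1,t)-F(k,t)\ge\mathbb E\big[h(Q[0,\infty))-\tfrac12\ln(1+t\operatorname{var}Q)\big].
$$

Subtracting and using (20), we obtain

$$
F(k+1,t_{k+1})-F(k,t_k)\ge E_{k,t_{k+1}}-O(1/N). \tag{21}
$$

By (6), $\int_0^\infty\mathbb E\|K_{k,t}\|^2dt\le N$. Since $\partial t_{k+1}/\partial r>1$, we can choose $r=r_N$ such that

$$
\sum_{k<n'}\mathbb E\|K_{k,t_{k+1}}\|^2\le\frac{N^2}{R-r_1}.
$$

All but $O(\sqrt N)$ of these terms are at most $N^{3/2}$. Among the corresponding indices, apply Lemma 4 to the one with the smallest $E_{k,t_{k+1}}$. For the other indices, use $E_{k,t}\ge-5$. Summing (21) and using $\Delta(t_0)\le\Delta(s_0)$, we get

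$$
F(n',t_{n'})\ge F(0,t_0)-o(N)=Nr\ln2-o(N).
$$

On the other hand,

$$
F(n',t_{n'})\le H(\operatorname{sgn}U_1,\dots,\operatorname{sgn}U_{n'}|O)+\frac{N-n'}2\ln(1+t_{n'}).
$$

By (19), the entropy of the first $n'$ signs is at least $n'\ln2-o(N)$. For large $N$ we have $n\ge n'$, so the entropy of the first $n$ signs is no smaller. Letting $a\uparrow R$ completes the proof. ∎

## Appendix C: Proof of Theorem 6

Suppose that $\|A\|^2/N\to1$ along a subsequence, with $A$ as in (11). By Theorem 5, $m>N$ for large $N$. The residual $X-A^{\rm T}B$ is orthogonal to $B$, and its mean energy is $N-\|A\|^2=o(N)$.

Let $\lambda_i$ be the eigenvalues of $\mathbb E[XX^{\rm T}]$. They sum to $N$, and the Gaussian upper bound on mutual information gives

$$
\sum_i\ln(1+s_0\lambda_i)\ge N\ln(1+s_0)-o(N).
$$

By strict concavity of the logarithm, $\sum_i|\lambda_i-1|=o(N)$. Hence $A^{\rm T}A-\mathbb I$ has trace norm $o(N)$. Write $A=V(A^{\rm T}A)^{1/2}$ with $V^{\rm T}V=\mathbb I$. Since $(x-1)^2\le|x^2-1|$ for $x\ge0$, we have $\|A-V\|^2=o(N)$.

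By Talagrand's inequality, $Y'=V^{\rm T}B+Z/\sqrt{s_0}$ can therefore be coupled with $G\sim\mathcal N(0,(1+1/s_0)\mathbb I)$ so that $\mathbb E\|Y'-G\|^2=o(N)$. Let $v_k$ be the rows of $V$. The function $f(y)=\sum_k\cos\langle v_k,y\rangle$ is $\sqrt m$-Lipschitz, so

$$
\mathbb Ef(G)-\mathbb Ef(Y')=o(N). \tag{22}
$$

We have $\|v_k\|\le1$ and $\sum_j\langle v_j,v_k\rangle^2=\|v_k\|^2$. Since $0<\cos x\le{\rm e}^{-x^2/2-x^4/12}$ on $[-1,1]$,

$$
\mathbb E\cos\langle v_k,Y'\rangle={\rm e}^{-\|v_k\|^2/(2s_0)}\prod_j\cos\langle v_j,v_k\rangle\le{\rm e}^{-\|v_k\|^8/12}\,\mathbb E\cos\langle v_k,G\rangle.
$$

The left-hand side of (22) is thus at least $c\sum_k\|v_k\|^8$, where $c>0$ depends only on $s_0$. Since $\sum_k\|v_k\|^2=N$, this is at least $cN^4/m^3$, which is of order $N$. This contradicts (22). ∎
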